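# The Sample Complexity of Selecting the Best Optimized System in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many samples are needed to select the best of $K$ systems, with confidence $1-\alpha$ and tolerance $\epsilon$, when each system is tuned by minimizing one strongly convex objective and is judged by another. Guarantees that locate each minimizer pay for the full dimension $d$. The central limit theorem suggests a dimension-free sample size, but gives no finite-sample guarantee.

If the lower-level gradient and the upper-level objective are smooth of order $s\ge1$, we show that the minimax number of stochastic gradients is of order
$$K\left(\frac{\log(1/\alpha)}{\epsilon^{2}}+\frac{d}{\epsilon^{2/s}}\right).$$
Both objectives are unknown, and the law of the sub-Gaussian noise may depend arbitrarily on the query point. The optimal procedure runs stochastic gradient descent in complex space while querying only real points. Its mini-batch weights come from the zeros of the truncated exponential series, and they cancel the bias that noise creates in nonlinear dynamics. For analytic problems, the dimension term falls to $d\log^3(1/\epsilon)$. A variant using $N$ gradients comes arbitrarily close to the efficient normal limit whenever $d=o(N^{1-1/s})$, and this exponent is optimal.

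## 1 INTRODUCTION

Wang, Kim and Zhou [1] introduced the fixed confidence and fixed tolerance (FCFT) formulation of the bi-level problem
$$\min_{k\in\{1,\dots,K\}}\ h(k,x_k^*)=\mathbb E[H(k,x_k^*,\zeta)],\qquad x_k^*=\arg\min_{x\in\mathcal X_k}f(k,x).\tag{1}$$
A procedure observes stochastic gradients of $f$ and noisy values of $h$. With probability at least $1-\alpha$, it must return a system whose performance is within $\epsilon$ of the best. In model selection, for example, $f$ is a training loss, $h$ is a validation loss, and $x$ may have very many coordinates.

For $h\ne f$, two ways of setting the lower-level sample size are given in [1].

- The *non-asymptotic approach* locates $x_k^*$ to accuracy of order $\epsilon$. It is valid. However, with unit noise in each of $d$ coordinates, this task takes order $d/\epsilon^2$ gradients even for a quadratic.
- The *asymptotic approach* uses a central limit theorem (CLT) for $h$ at the iterate of stochastic gradient descent (SGD). Its sample size, of order $1/\epsilon^2$, does not involve $d$. As noted in [1], it need not deliver the promised confidence.

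We ask when a valid procedure can be as cheap as the CLT suggests, and what selection costs otherwise. The difficulty is bias. After $N$ gradients, an iterate is at distance about $\sqrt{d/N}$ from $x_k^*$. Nonlinearity in $\nabla f$ or $h$ turns this distance into a bias of order $d/N$, which exceeds the CLT fluctuation once $d\gg\sqrt N$.

Our contributions are as follows.

1. **The minimax sample complexity.** Theorems 2 and 3 give matching bounds in $K$, $\epsilon$, $\alpha$ and the dimension, for every real smoothness order $s\ge1$. The same procedure also uses the optimal number of function evaluations. At fixed confidence, the CLT order $K/\epsilon^2$ is attainable exactly when $d=O(\epsilon^{-2+2/s})$.
2. **A new Optimization step.** We remove the bias to any order within a single run of mini-batch SGD. The method needs no Hessians, no common random numbers, and no continuity of the noise law in $x$.
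3. **Analytic problems.** At fixed confidence, the CLT order is attainable when $d=O(\epsilon^{-2}/\log^3(1/\epsilon))$. It is unattainable when $d\gg\epsilon^{-2}/\log^2(1/\epsilon)$ (Theorem 4).
4. **The asymptotic approach in high dimension.** If the noise covariance is continuous, a variant approaches the efficient normal limit for $d=o(N^{1-1/s})$ (Theorem 5).

### Literature Review

#### Ranking and selection with optimized systems

Si, Tang and Zheng [2] and Dorn et al. [3] study selection when the two objectives coincide. Different objectives appear in [1]. Our outer loop is the median elimination scheme of Even-Dar, Mannor and Mansour [4], and the $\log(1/\alpha)$ terms in our lower bound use the standard change of measure [5]. Higher-order smoothness has also been studied for finding stationary points of continuous bi-level problems [6], which is a different task.

#### Functional estimation

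The exponent in our result originates in the theory of smooth functionals, begun by Ibragimov, Nemirovski and Khasminskii [7]. Koltchinskii and Zhilova [8] show that a *known* functional of smoothness $s$ of a Gaussian mean has minimax error of order $N^{-1/2}+(d/N)^{s/2}$. See [9] for more general models. In our notation, [8] treats $f(x)=\|x-x^*\|^2/2$, additive Gaussian noise and known $h$. We attain the same rate when $f$, $h$ and the noise law are all unknown. Our lower bound, like theirs, uses small bumps, but it already holds for linear $h$.

For general estimating equations, Lin et al. [10] show that the jackknife extends asymptotic normality from roughly $N\gg d^2$ to roughly $N\gg d^{3/2}$. In our strongly convex setting, Theorem 5 passes the latter threshold for every $s>3$.

#### Bias in stochastic approximation

Averaged SGD is asymptotically efficient in fixed dimension [11, 12]. Recent finite-sample certificates control distance to the minimizer or lower-level suboptimality [13]. Richardson–Romberg extrapolation [14, 15] reduces bias through an expansion in the step size, which relies on regularity of the noise in $x$. Multilevel estimators [16] make the bias small with guarantees in terms of total variance.

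Imaginary noise has long been used to correct for Gaussian measurement error [17]. The zeros of the truncated exponential were studied by Szegő [18] and have been used as complex time steps for differential equations [19]. We use them as sample weights, where they cancel the cumulants of an unknown distribution. To our knowledge, this use in stochastic optimization is new.

## 2 Problem Statement

We drop the index $k$ when discussing one system. Norms are Euclidean norms or the corresponding operator norms. Each oracle call uses fresh randomness. The parameters $s,\kappa,v,\bar d\ge1$ and $\tau>0$ are known, and $q=\lfloor s\rfloor$.

**Assumption 1.** The function $f:\mathbb R^d\to\mathbb R$ is $1$-strongly convex with $\kappa$-Lipschitz gradient. The set $\mathcal X$ is closed and convex and contains the unit ball around $x^*$. A point $x^0$ of this ball is given.

**Assumption 2 (smoothness of order $s$).** There are polynomials
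$$P(u)=Au+\sum_{j=2}^qP_j[u,\dots,u],\qquad p(u)=\sum_{j=1}^qp_j[u,\dots,u],$$
where $A$ is symmetric with $I\preceq A\preceq\kappa I$ and the multilinear maps $P_j,p_j$ have norm at most $1$, such that for $\|u\|\le1$,
$$\|\nabla f(x^*+u)-P(u)\|\le\|u\|^s,\qquad |h(x^*+u)-h(x^*)-p(u)|\le\|u\|^s.$$

The polynomials are unknown to the procedure. We call a system *analytic* if Assumption 2 holds for every $s$.

Write $\omega\in\mathrm{SG}(v)$ if $\mathbb Ee^{\langle u,\omega\rangle}\le e^{u^\top\Gamma u/2}$ for all $u$, for some $\Gamma\succeq0$ with $\|\Gamma\|\le v$ and $\operatorname{tr}\Gamma\le v\bar d$.

**Assumption 3.** At every $x\in\mathcal X$, the stochastic gradient satisfies $G(x,\xi)-\nabla f(x)\in\mathrm{SG}(v)$. The evaluation error $H(x,\zeta)-h(x)$ is centered and sub-Gaussian with variance proxy $\tau^2$.

Thus $\bar d$ is an effective dimension, and one may always take $\bar d=d$. Both $\Gamma$ and the noise law may vary measurably with $x$.

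**Remark.** The unit constants fix the scale. Suppose the strong convexity modulus is $\mu$, the Taylor bounds hold on a length scale $R\le\sqrt v/\mu$, and $h$ varies at rate $L$. After rescaling, $v$ becomes $v/(\mu R)^2$ and $\epsilon$ becomes $\epsilon/(LR)$. For example, ridge-regularized logistic regression with standard Gaussian covariates and a logistic validation loss satisfies the assumptions for every fixed $s$, with scales independent of $d$.

A system is *$\epsilon$-optimal* if its value in (1) is within $\epsilon$ of the minimum. A procedure is *valid* if, on every instance satisfying the assumptions, it stops almost surely and returns an $\epsilon$-optimal system with probability at least $1-\alpha$. Let $N_G$ and $N_H$ count its gradient and function evaluations.

Throughout, $K\ge2$, $\epsilon\le1/2$ and $\alpha\le1/4$. The letters $c,C$ denote absolute positive constants, and $c_s,C_s$ may depend on $s$.

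## 3 Multi-stage Framework

At each stage, the **Optimization** step produces a decision for every remaining system. The **Pruning** step evaluates these decisions and discards half of the systems.

**Algorithm 1: Multi-stage Pruning-Optimization**

1. Set $\mathcal R_1=\{1,\dots,K\}$.
2. For $t=1,2,\dots$, while $|\mathcal R_t|>1$:
   - Set $\epsilon_t=(\epsilon/8)(3/4)^{t-1}$ and $\alpha_t=\alpha2^{-t-2}$.
   - For each $k\in\mathcal R_t$, run Algorithm 2 and compute the estimate $\widehat h_k$ in (3), both with parameters $(\epsilon_t,\alpha_t)$.
   - Let $\mathcal R_{t+1}$ contain the $\lceil|\mathcal R_t|/2\rceil$ systems with the smallest estimates.
3. Return the remaining system.

**Lemma 1** ([4]). Suppose that, given the earlier stages, each estimate at stage $t$ is within $\epsilon_t$ of $h(k,x_k^*)$ with probability at least $1-\alpha_t$. Then Algorithm 1 returns an $\epsilon$-optimal system with probability at least $1-\alpha$.

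It therefore suffices to estimate $h(x^*)$ for one system.

## 4 Pruning Step

Our Optimization step returns a *complex* decision $z=x+\mathrm iy\in\mathbb C^d$. A simulator cannot run at $z$. We instead run it at real points $x+ty$ and extrapolate to $t=\mathrm i$. The next lemma shows that this amplifies the noise by a factor independent of the degree.

**Lemma 2.** Let $t_l=q\cos(l\pi/(4q))$ for $l=0,\dots,4q$. There are complex numbers $a_l$ with $\sum_l|a_l|\le6$ such that
$$\sum_la_lQ(t_l)=Q(\mathrm i)\quad\text{for every polynomial $Q$ of degree at most $q$}.\tag{2}$$

The coefficients can be computed once, by minimizing $\sum_l|a_l|$ subject to (2). When $q=1$, we instead use the single node $t_0=0$ with $a_0=1$. All iterates are then real, and no extrapolation is needed. Nodes with $a_l=0$ are omitted.

Given $z=x+\mathrm iy$, the Pruning step uses
$$\widehat h=\sum_l\operatorname{Re}(a_l)\,\overline H_l,\tag{3}$$
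where $\overline H_l$ averages $\lceil108|a_l|\tau^2\epsilon^{-2}\log(4/\alpha)\rceil$ evaluations at $x+t_ly$.

## 5 Optimization Step

### 5.1 Mini-batch Weights That Cancel the Noise

If $Y_1,Y_2$ are independent and identically distributed (i.i.d.), the square of their average overestimates $(\mathbb EY_1)^2$. In contrast,
$$\mathbb E\left(\frac{1+\mathrm i}2Y_1+\frac{1-\mathrm i}2Y_2\right)^2=(\mathbb EY_1)^2.$$
This identity extends to every degree, with weights comparable to those of an ordinary average. Define $w_1,\dots,w_q\in\mathbb C$ by
$$\prod_{b=1}^q(1+w_bt)=\sum_{j=0}^q\frac{t^j}{j!}.$$

**Lemma 3.** The weights satisfy $|w_b|\le5/q$ and
$$\sum_bw_b=1,\qquad\sum_bw_b^j=0\quad(2\le j\le q).\tag{4}$$
Moreover, take any finite family of weights satisfying (4), and let $Y_b$ be i.i.d. vectors in $\mathbb C^d$ with all moments finite. Then every holomorphic polynomial $Q$ of degree at most $q$ satisfies
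$$\mathbb E\,Q\Big(\sum_bw_bY_b\Big)=Q(\mathbb EY_1).$$

For $z=x+\mathrm iy$ and a batch parameter $n>0$, define
$$\widehat G_n(z)=\sum_{b=1}^qw_b\sum_la_l\overline G_{b,l},\tag{5}$$
where $\overline G_{b,l}$ averages $\lceil n|a_l|/q\rceil$ fresh gradients at $x+t_ly$. This takes at most $6n+5q^2$ calls.

The inner sum simulates a gradient at $z$. The outer sum makes the noise invisible, in expectation, to holomorphic polynomials of degree at most $q$. The cancellation takes place within one batch, so the noise laws in different iterations need not be related.

### 5.2 The Algorithm

Let $c_0$ be a small constant and $C_0$ a large one. Set
$$\gamma=\frac1{8\kappa},\qquad\ell=2\log\frac{20}\alpha,\qquad\theta_j=\ell+\gamma j,\qquad J=\left\lceil\frac{\log(1/\epsilon)}\gamma\right\rceil,$$
$$r_j=\frac{c_0}s(\epsilon e^{\gamma j})^{1/s},\qquad n(r,j)=\frac{C_0v(\bar d+s+\theta_j)}{\kappa r^2},\qquad n_j=n(r_j,j)+\frac{C_0v\ell e^{-\gamma j}}{\kappa\epsilon^2}.$$
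The index $j$ counts the iterations that remain.

**Algorithm 2: Optimization**

1. Set $r_j'=r_Je^{\gamma j}/2$, and let $J'$ be the first index with $r'_{J'}\ge2$. Set $x=x^0$.
2. *Warm start.* For $j=J'-1,\dots,0$, replace $x$ by the projection of $x-\overline G/\kappa$ onto $\mathcal X$. Here $\overline G$ averages $\lceil n(r_j',j)\rceil$ gradients at $x$.
3. *Main phase.* Set $z_J=x$. For $j=J-1,\dots,0$, set
$$z_j=z_{j+1}-\widehat G_{n_j}(z_{j+1})/\kappa.$$
4. Return $z_0$.

If a query required here or in (3) lies outside $\mathcal X$, we stop and set $\widehat h=0$.

Let $\mathbb B=\{z\in\mathbb C^d:\|z\|<1/16\}$.

**Theorem 1.** There are absolute constants $c_*$ and $C_0$ such that, under Assumptions 1–3, the following hold for every $0<c_0\le c_*$.

(a) Fix a holomorphic, $2$-Lipschitz function $u:\mathbb B\to\mathbb C$ with $u(0)=0$. With probability at least $1-\alpha/2$, Algorithm 2 completes and
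$$\|z_0-x^*\|\le r_0,\qquad|\operatorname{Re}u(z_0-x^*)|\le\epsilon/3.$$

(b) The estimate (3) satisfies $\mathbb P(|\widehat h-h(x^*)|>\epsilon)\le\alpha$.

(c) The number of gradient evaluations is at most
$$C\left[\frac{v\ell}{\epsilon^2}+\frac{vs^3(\bar d+s+\ell)}{c_0^2\,\epsilon^{2/s}}+\kappa s^2\log\frac1{c_0\epsilon}\right].$$

Thus $z_0$ only has to be within about $\epsilon^{1/s}$ of the minimizer for its performance to be accurate to $\epsilon$. We take $c_0=c_*$ unless stated otherwise.

## 6 Statistical Validity and Sample Complexity

### 6.1 Matching Bounds

**Theorem 2 (upper bound).** Under Assumptions 1–3, Algorithm 1 is valid. On every run,
$$N_G\le C_sK\left[\frac{v\log(1/\alpha)}{\epsilon^2}+\frac{v\bar d}{\epsilon^{2/s}}+\kappa\log\frac1\epsilon\right],\qquad N_H\le C_sK\left[1+\frac{\tau^2\log(1/\alpha)}{\epsilon^2}\right].$$

**Theorem 3 (lower bound).** Let $\kappa\ge2$ and $\epsilon\le c_s$. For every valid procedure, possibly randomized and sequential, there is an instance on which
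$$\mathbb EN_G\ge cK\left[\frac{v\log(1/\alpha)}{\epsilon^2}+\frac{v\bar d}{\epsilon^{2/s}}\right].$$
This holds even if $h(k,x)=x_1$ is known, each $f(k,\cdot)$ is infinitely differentiable, and the gradient noise is additive Gaussian. There is also an instance on which $\mathbb EN_H\ge cK\tau^2\log(1/\alpha)/\epsilon^2$.

For fixed $s$, $\kappa$ and $\tau$, the bounds match up to constants. The condition number enters only through the additive term $K\kappa\log(1/\epsilon)$, which we do not claim is optimal.

**Remark.** The asymptotic approach of [1] assumes a continuous Hessian of $f$, without a modulus of continuity. This admits the hard instances of Theorem 3 with $s=1$. Under that assumption, no dimension-free sample size is valid, however small the tolerance.

**Remark.** Theorem 1 can also be used with pruning by gaps, as in [1]. Take $\epsilon_t=2^{-t}$ and $\alpha_t=\alpha/(2Kt^2)$. Remove systems whose estimates exceed the smallest by more than $2\epsilon_t$, and stop after a stage with $4\epsilon_t\le\epsilon$. With probability at least $1-\alpha$, all estimates are accurate. The best system then survives, and a system with gap $\Delta_k$ is removed once $4\epsilon_t<\Delta_k$.

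### 6.2 Analytic Systems

The bound in Theorem 1 is polynomial in $s$, so the order may grow as the tolerance shrinks.

**Theorem 4.** Consider the class of analytic systems satisfying Assumptions 1 and 3.

(a) Algorithm 1, with $s=\log(1/\epsilon_t)$ at stage $t$, is valid and satisfies
$$N_G\le CK\left[\frac{v\log(1/\alpha)}{\epsilon^2}+(v\bar d+\kappa)\log^3\frac1\epsilon\right].$$

(b) Let $\kappa\ge2$ and $B=\bar d\epsilon^2\log^2(1/\epsilon)$. If $C\le B\le\epsilon^{-1/32}$, every procedure valid on this class has an instance on which
$$\mathbb EN_G\ge\frac{cKv}{\epsilon^2}\cdot\frac B{\log^2B}.$$

The class grows with $\bar d$. Part (b) therefore rules out the order $Kv/\epsilon^2$ whenever $\epsilon\to0$ and $B\to\infty$.

### 6.3 The Asymptotic Approach in High Dimension

For $s>1$, we have $A=\nabla^2f(x^*)$. Put
$$\Sigma=\operatorname{Cov}G(x^*,\xi),\qquad V=\nabla h(x^*)^\top A^{-1}\Sigma A^{-1}\nabla h(x^*).$$
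This $V$ is the efficient asymptotic variance in fixed dimension [11, 12].

**Theorem 5.** Fix $s>1$, $\kappa,v,\tau$ and $\eta\in(0,1/2)$. There is an estimator $\widehat h_N$, using at most $N$ gradients and $O(N\log N)$ function evaluations, with the following property. Take any sequence of systems, indexed by $N$, that satisfies Assumptions 1–3 and for which

- $\bar d=o(N^{1-1/s})$ and $V\to V_\infty$;
- $\sup_{\|x-x^*\|\le\delta_N}\|\operatorname{Cov}G(x,\xi)-\Sigma\|\to0$ whenever $\delta_N\to0$.

Then the Lévy–Prokhorov distance between the law of $\sqrt N(\widehat h_N-h(x^*))$ and $\mathcal N(0,V_\infty)$ is at most $\eta$ for all large $N$.

The exponent cannot be improved. A uniformly $\sqrt N$-consistent estimator would give a valid procedure with $K=2$, $\alpha=1/4$ and $\epsilon=O(N^{-1/2})$. Theorem 3 then forces $\bar d=O(N^{1-1/s})$.

## 7 Conclusion

The gradient cost of FCFT bi-level selection has two parts. One is the dimension-free cost predicted by the CLT. The other is the cost of approaching each minimizer to distance $\epsilon^{1/s}$, and it does not depend on the confidence level. Complex mini-batch weights attain both at once.

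Our procedure needs interior minimizers and known problem constants. We have not optimized its numerical constants or tested it experimentally. For analytic systems, one logarithmic factor remains between the two dimension thresholds.

## References

[1] Y. Wang, S.-H. Kim and E. Zhou. Fixed confidence and fixed tolerance bi-level optimization for selecting the best optimized system. arXiv:2501.10268, 2025.

[2] N. Si, Y. Tang and Z. Zheng. Selecting the best optimizing system. arXiv:2201.03065.

[3] Y. Dorn, A. Katrutsa, I. Latypov and A. Soboleva. Functional multi-armed bandit and the best function identification problems. arXiv:2503.00509, 2025.

[4] E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.

[5] E. Kaufmann, O. Cappé and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.

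[6] W. Wu et al. The minimax cost of smoothness in fully first-order stochastic bilevel optimization. arXiv:2610.03638, 2026.

[7] I. Ibragimov, A. Nemirovski and R. Khasminskii. Some problems on nonparametric estimation in Gaussian white noise. *Theory Probab. Appl.*, 1987.

[8] V. Koltchinskii and M. Zhilova. Efficient estimation of smooth functionals in Gaussian shift models. *Ann. Inst. H. Poincaré Probab. Statist.*, 2021.

[9] V. Koltchinskii and M. Li. Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129, 2023.

[10] L. Lin, F. Su, W. Mou, P. Ding and M. Wainwright. When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909, 2024.

[11] B. Polyak and A. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.*, 1992.

[12] J. Duchi and F. Ruan. Asymptotic optimality in stochastic optimization. *Ann. Statist.*, 2021.

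[13] L. Aolaritei, L. Lévy, F. Bach and M. Jordan. Beyond optimal rates in stochastic optimization: trajectory-adaptive stopping rules. arXiv:2608.25551, 2026.

[14] A. Dieuleveut, A. Durmus and F. Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Ann. Statist.*, 2020.

[15] J. Keslin and W. B. Wu. Strong Gaussian approximation of constant learning rate SGD: bias and trajectory inference. arXiv:2610.14567, 2026.

[16] H. Asi, Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford. Stochastic bias-reduced gradient methods. arXiv:2106.09481, 2021.

[17] S. Novick and L. Stefanski. Corrected score estimation via complex variable simulation extrapolation. *J. Amer. Statist. Assoc.*, 2002.

[18] G. Szegő. Über eine Eigenschaft der Exponentialreihe. *Sitzungsber. Berl. Math. Ges.*, 1924.

[19] J. George, S. Jung and N. Mangan. Walking into the complex plane to "order" better time integrators. arXiv preprint, 2021.

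[20] D. Hsu, S. Kakade and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.*, 2012.

## A Proofs of Lemmas 1–3

*Proof of Lemma 1.* Call an estimate at stage $t$ accurate if its error is at most $\epsilon_t$. The best system in $\mathcal R_t$ has an inaccurate estimate with probability at most $\alpha_t$. By Markov's inequality, at least half of the estimates are inaccurate with probability at most $2\alpha_t$.

Outside these events, some retained system has an accurate estimate. Either the best system is retained, or this retained system is within $2\epsilon_t$ of it. The claim follows because $\sum_t2\epsilon_t\le\epsilon$ and $\sum_t3\alpha_t\le\alpha$. ∎

*Proof of Lemma 2.* Let $M=\max_{[-q,q]}|Q|$. The trigonometric polynomial $Q(q\cos\phi)$ has degree at most $q$, so Bernstein's inequality bounds its derivative by $qM$. Every $\phi\in[0,\pi]$ is within $\pi/(8q)$ of some $l\pi/(4q)$. Hence $M\le2\max_l|Q(t_l)|$.

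The Bernstein–Walsh inequality for an interval gives
$$|Q(\mathrm i)|\le\left(q^{-1}+\sqrt{1+q^{-2}}\right)^qM\le eM.$$
Thus the functional $(Q(t_l))_l\mapsto Q(\mathrm i)$ has norm at most $2e<6$ with respect to the maximum norm. A Hahn–Banach extension to $\mathbb C^{4q+1}$ supplies the coefficients. ∎

*Proof of Lemma 3.* For $|t|\le q/5$,
$$\Big|e^t-\sum_{j\le q}\frac{t^j}{j!}\Big|\le\frac{e^{|t|}|t|^{q+1}}{(q+1)!}\le e^{|t|}(e/5)^{q+1}<e^{-|t|}\le|e^t|,$$
because $e^{7/5}<5$. The zeros $-1/w_b$ therefore have modulus greater than $q/5$. Taking logarithms in $\prod_b(1+w_bt)=e^t+O(t^{q+1})$ gives (4).

Powers of complex linear forms span the holomorphic polynomials, so it suffices to prove the last claim for scalar $Y_b$. As formal power series, write
$$\sum_{j\ge0}\mathbb E[Y_1^j]\frac{t^j}{j!}=\exp\Big(\sum_{j\ge1}\lambda_jt^j\Big),\qquad\lambda_1=\mathbb EY_1.$$
By independence and (4), the corresponding series for $\sum_bw_bY_b$ is
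$$\exp\Big(\sum_j\lambda_jt^j\sum_bw_b^j\Big)=\exp\big(t\,\mathbb EY_1+O(t^{q+1})\big).$$
Compare coefficients through degree $q$. ∎

## B Proof of Theorem 1

Translate so that $x^*=0$, and identify $\mathbb C^d$ with $\mathbb R^{2d}$. Constants $c,C$ in this proof do not depend on $c_0$ or $C_0$.

Multiplying a real vector in $\mathrm{SG}(v)$ by $\beta\in\mathbb C$ gives a vector in $\mathrm{SG}(|\beta|^2v)$. The parameters add under independent sums. For $\omega\in\mathrm{SG}(v')$,
$$\mathbb Ee^{\lambda\|\omega\|^2}\le e^{2\lambda v'\bar d}\quad\Big(0\le\lambda\le\frac1{4v'}\Big),\qquad\big(\mathbb E\|\omega\|^k\big)^{2/k}\le Cv'(\bar d+k)\quad(k\ge2).\tag{6}$$
Indeed, as in [20], write $e^{\lambda\|\omega\|^2}=\mathbb E_ge^{\sqrt{2\lambda}\langle g,\omega\rangle}$ with $g$ standard Gaussian. This bounds the first expectation by $\det(I-2\lambda\Gamma)^{-1/2}\le e^{2\lambda\operatorname{tr}\Gamma}$. The moment bound follows by integrating the resulting tail bound.

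### B.1 Keeping the iterates near the minimizer

**Lemma 4.** Take any positive radii with $r_j\le r_{j+1}\le e^\gamma r_j$, and a process $Z_J,\dots,Z_0$ with $\|Z_J\|\le r_J/2$. Suppose that, up to and including the first exit from the balls of radii $r_j$,
$$\|Z_j\|\le\|m_j+\omega_j\|,\qquad\|m_j\|\le(1-4\gamma)\|Z_{j+1}\|+\gamma r_j/4.$$
Here $m_j$ is determined by the past, and $\omega_j\in\mathrm{SG}(v_j)$ conditionally on the past, with $v_j(\bar d+\theta_j)\le\gamma r_j^2/32$. Then $\|m_j\|\le r_j$ at these steps, and
$$\mathbb P(\|Z_j\|>r_j\text{ for some }j)\le3e^{-3\ell/4}.$$

*Proof.* Let $W_j=\|Z_j\|^2/r_j^2$, and let $\mathbb E_j$ denote expectation given the past before step $j$. Suppose no exit has yet occurred. Then $\|m_j\|/r_j\le(1-\gamma)\sqrt{W_{j+1}}+\gamma/4$, so convexity gives
$$\|m_j\|^2/r_j^2\le(1-\gamma)W_{j+1}+\gamma/16\le1.$$
Expand $\|m_j+\omega_j\|^2$, and apply the Cauchy–Schwarz inequality and (6):
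$$\begin{aligned}\mathbb E_je^{\theta_jW_j}&\le\exp\left(\frac{\theta_j}{r_j^2}\big(\|m_j\|^2+4\theta_jv_j+2v_j\bar d\big)\right)\\&\le e^{\theta_j((1-\gamma)W_{j+1}+\gamma/4)}\le(1-\gamma)e^{\theta_jW_{j+1}}+\gamma e^{\theta_j/4}.\end{aligned}$$
Set $\Psi_j=e^{\theta_j(W_j-1)}$. Since $\theta_{j+1}-\theta_j=\gamma$ and $(1-\gamma)e^\gamma\le1$,
$$\mathbb E_j\Psi_j\le\Psi_{j+1}+\gamma e^{-3\theta_j/4}.$$
Stop at the first exit, where $\Psi_j>1$. The exit probability is at most $e^{-3\ell/4}+\sum_j\gamma e^{-3\theta_j/4}\le3e^{-3\ell/4}$. ∎

The exact gradient step contracts distances to $x^*$ by $1-1/\kappa$, and projection does not increase them. For large $C_0$, Lemma 4 therefore applies to the warm start. It gives $\|z_J\|\le r_J/2$ except with probability $3e^{-3\ell/4}$. We condition on a successful warm start from now on.

### B.2 One complex step

The complex extension of a real $j$-linear map of norm at most $1$ has norm at most $2^{j/2}$. This follows by splitting each argument into real and imaginary parts. Hence, on $\mathbb B$,
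$$\|DP(z)-A\|\le\sum_{j\ge2}j\,2^{j/2}16^{1-j}<\tfrac12,\qquad\|Dp(z)\|\le2.$$
The map $\Phi(z)=z-P(z)/\kappa$ therefore fixes $0$ and is $\rho$-Lipschitz on $\mathbb B$, where $\rho=1-4\gamma\le e^{-4\gamma}$.

Suppose $\|z_{j+1}\|\le r_{j+1}$. All queries in the next step have norm at most $2sr_{j+1}\le3c_0\le1$, so they are feasible. Apply (2) to $t\mapsto P(x+ty)$; when $q=1$, use $y=0$ instead. Together with $\sum_bw_b=1$, this gives
$$z_j=m_j+\omega_j,\qquad m_j=\Phi(z_{j+1})-e_j/\kappa,$$
where $\omega_j$ is conditionally centered and
$$\|e_j\|\le6(2sr_{j+1})^s\le14c_0\epsilon e^{\gamma j}.\tag{7}$$

Each sample in (5) has a coefficient of modulus at most $5/n$, and these moduli sum to at most $30$. Thus $\omega_j\in\mathrm{SG}(v_j)$ with $v_j=150v/(\kappa^2n_j)$. The two terms of $n_j$ give
$$v_j(\bar d+s+\theta_j)\le\frac{C\gamma r_j^2}{C_0},\qquad v_j\le\frac{C\gamma\epsilon^2e^{\gamma j}}{C_0\ell}.\tag{8}$$

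If $s\ge2$ and $c_*$ is small, then $\|e_j\|\le14r_js(3c_0)^{s-1}\le r_j/32$. Hence $\|m_j\|\le\rho\|z_{j+1}\|+\gamma r_j/4$. If $s<2$, then $m_j$ is an exact real gradient step, and the same inequality holds. By Lemma 4, $\|z_j\|\le r_j$ for all $j$, except with probability $3e^{-3\ell/4}$.

### B.3 Decomposing the error

Let $u_j=u\circ\Phi^j$. This function is holomorphic and $2\rho^j$-Lipschitz on $\mathbb B$, and it vanishes at $0$. Fix a smooth radial cutoff $\chi$ that equals $1$ for $\|z\|\le1/32$ and $0$ for $\|z\|\ge3/64$. Put $U_j=\chi\operatorname{Re}u_j$, extended by zero. Cauchy's estimates show that $U_j$, its gradient and its Hessian are bounded in norm by $C\rho^j$.

We use the usual telescoping argument for weak errors. If no exit occurs, then $U_{j+1}(z_{j+1})=U_j(\Phi(z_{j+1}))$, and so
$$\operatorname{Re}u(z_0)=U_J(z_J)+\sum_{j<J}(E_j+B_j+F_j),$$
where
$$E_j=U_j(m_j)-U_j(\Phi(z_{j+1})),\quad B_j=\mathbb E_jU_j(z_j)-U_j(m_j),\quad F_j=U_j(z_j)-\mathbb E_jU_j(z_j).$$

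*Initial and extrapolation errors.* We have $|U_J(z_J)|\le C\rho^Jr_J\le Cc_0\epsilon$. By (7), $|E_j|\le Cc_0\gamma\epsilon e^{-3\gamma j}$.

*Bias.* Since $\|m_j\|\le r_j\le1/64$, Cauchy's estimate bounds the degree-$k$ Taylor term of $u_j(m_j+\omega)$ by $C\rho^j(32\|\omega\|)^k$. Let $Q$ be the Taylor polynomial of degree $q$. For every $\omega$,
$$|U_j(m_j+\omega)-\operatorname{Re}Q(\omega)|\le C\rho^j(64\|\omega\|)^{q+1}.$$
For $\|\omega\|\le1/64$, this follows by summing the tail of the series. Otherwise, it follows by bounding $U_j$ and the terms of $Q$ separately.

The $q$ inner sums in (5) are conditionally i.i.d. Lemma 3, applied to their centered versions, gives $\mathbb E_jQ(\omega_j)=Q(0)$. Thus (6) yields
$$|B_j|\le C\rho^j\big(Cv_j(\bar d+s)\big)^{(q+1)/2}.\tag{9}$$
For large $C_0$, use (8) and $q+1\ge\max\{2,s\}$ to obtain
$$|B_j|\le C\rho^j\gamma r_j^s\le Cc_0\gamma\epsilon e^{-3\gamma j}.$$
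The terms considered so far total at most $Cc_0\epsilon$, which is at most $\epsilon/6$ when $c_*$ is small.

*Fluctuation.* Given the past, write $\omega_j=\sum_i\omega^{(i)}$, with one independent term for each oracle call. Then
$$\omega^{(i)}\in\mathrm{SG}(\beta_i^2v),\qquad0\le\beta_i\le\beta:=\frac5{\kappa n_j},\qquad\sum_i\beta_i^2v\le v_j.$$
Reveal these terms one at a time. The corresponding martingale increment of $F_j$ has the form $\overline U(\omega^{(i)})-\mathbb E\overline U(\omega^{(i)})$, where $\overline U$ is an average of translates of $U_j$. By Taylor's theorem, it equals
$$\langle\nabla\overline U(0),\omega^{(i)}\rangle+R_i-\mathbb ER_i,\qquad|R_i|\le C\rho^j\|\omega^{(i)}\|^2.\tag{10}$$
The linear term is sub-Gaussian with proxy $C\rho^{2j}\beta_i^2v$. By (6), $R_i$ has sub-exponential norm at most $C\rho^j\beta_i^2v\bar d$. The conditional logarithmic moment generating function of (10) is therefore at most
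$$C\lambda^2\rho^{2j}\big(\beta_i^2v+(\beta_i^2v\bar d)^2\big)\quad\text{when }|\lambda|\rho^j\beta^2v\bar d\le c.$$

The first term of $n_j$ gives $\beta v\bar d\le1$. Since $v\ge1$, it follows that $(\beta_i^2v\bar d)^2\le\beta_i^2v$. The second term of $n_j$ gives $\rho^j\beta\le5\epsilon^2/(C_0\ell)$, so $\lambda=\pm12\ell/\epsilon$ is admissible for large $C_0$.

Set $F_j=0$ at all steps after the first exit. By (8),
$$\log\mathbb E\exp\Big(\lambda\sum_jF_j\Big)\le C\lambda^2\sum_j\rho^{2j}v_j\le\frac{C\ell}{C_0}\le\ell.$$
Consequently, $\mathbb P(|\sum_jF_j|>\epsilon/6)\le2e^{-\ell}$. The total failure probability is at most $6e^{-3\ell/4}+2e^{-\ell}\le\alpha/2$. This proves (a).

### B.4 Evaluation and cost

Apply (a) with $u=p$. On its good event, (2) and Assumption 2 show that the conditional mean of $\widehat h$ differs from $h(x^*)+\operatorname{Re}p(z_0)$ by at most
$$6(2sr_0)^s\le12c_0\epsilon\le\epsilon/3.$$
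The evaluation noise has variance proxy at most $\epsilon^2/(18\log(4/\alpha))$. It exceeds $\epsilon/3$ in absolute value with probability at most $\alpha/2$. This proves (b).

The main phase uses at most $\sum_{j<J}(6n_j+5q^2)$ gradients. Bound this sum using
$$\gamma\sum_je^{-\gamma j}\le C,\qquad\gamma\sum_je^{-2\gamma j/s}\le Cs,\qquad\gamma\sum_j\gamma j\,e^{-2\gamma j/s}\le Cs^2.$$
The warm start uses at most $Cc_0^{-2}vs^2(\bar d+s+\ell)+C\kappa\log(4s/c_0)$ gradients. Adding the two costs proves (c). ∎

## C Proof of Theorem 2

Validity follows from Lemma 1 and Theorem 1(b). Every executed stage has $|\mathcal R_t|\le4K2^{-t}$. Also,
$$\epsilon_t^{-2}\le C(16/9)^t\epsilon^{-2},\qquad\epsilon_t^{-2/s}\le C(16/9)^t\epsilon^{-2/s},\qquad\log(1/\alpha_t)\le Ct\log(1/\alpha).$$
Since $\sum_tt(8/9)^t<\infty$, summing Theorem 1(c) and the sample sizes in (3) gives both bounds. ∎

## D Proof of Theorem 3

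Take $d=\lfloor\bar d\rfloor$, $\mathcal X=\{\|x\|\le2\}$, $x^0=0$, $h(x)=x_1$, and gradient noise $\mathcal N(0,vI)$. Function evaluations then give no information about $f$. Let $N_k$ count gradient calls to system $k$.

### D.1 The confidence terms

In the baseline instance, every system has $f(x)=\frac34\|x\|^2$. In alternative $k$, replace the objective of system $k$ by $\frac34\|x+2\epsilon\mathbf e_1\|^2$. Only system $k$ is then $\epsilon$-optimal. Each gradient call to it contributes relative entropy $9\epsilon^2/(2v)$.

At least $K-1$ systems are selected with probability at most $1/2$ in the baseline. For each of them, the chain rule and data processing give
$$\frac{9\epsilon^2}{2v}\,\mathbb EN_k\ge\frac12\log\frac1{4\alpha(1-\alpha)}\ge c\log\frac1\alpha.$$
Summing proves the first gradient term. The bound on $N_H$ follows in the same way by fixing $f$ and comparing constant upper-level objectives $0$ and $-2\epsilon$, with noise $\mathcal N(0,\tau^2)$.

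### D.2 The dimension term

If $\bar d<2$, the confidence term already dominates up to a constant. Assume $\bar d\ge2$, and put $d'=d-1\ge\bar d/3$. Write $u=(u_1,u')\in\mathbb R\times\mathbb R^{d'}$.

**Lemma 5.** Let $0<\delta\le1/8$, $\epsilon\le1/4$ and $\lambda\ge0$. Suppose $\frac34\|u\|^2+b(u)$ meets the convexity and smoothness requirements of the class and has minimizer $-t\mathbf e_1$, where $\epsilon<t\le2\epsilon$. Suppose also that $\|\nabla b\|\le C\epsilon$ everywhere, and that $\|\nabla b(u)\|\le C\epsilon\sqrt\lambda$ when $\|u'\|>\delta$.

If $(\epsilon/\delta)^2(1+\lambda d')$ is at most a sufficiently small constant, every valid procedure has an instance on which
$$\mathbb EN_G\ge\frac{Kvd'}{72\delta^2}.$$

*Proof.* Draw $\vartheta_k=(0,\vartheta_k')$ independently, with $\vartheta_k'\sim\mathcal N(0,4\delta^2I/d')$ conditioned on $\|\vartheta_k'\|\le1/2$. By Markov's inequality, the conditioning event has probability at least $3/4$.

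Under $\mathbb P_0$, let $f(k,x)=\frac34\|x-\vartheta_k\|^2$ for all $k$. Under $\mathbb P_k$, add $b(x-\vartheta_k)$ to system $k$. It is then the only $\epsilon$-optimal system.

Set $n=\lfloor vd'/(9\delta^2)\rfloor$. Under $\mathbb P_0$, a gradient of system $k$ is equivalent to an observation from $\mathcal N(\vartheta_k,4vI/9)$, wherever it is queried. For the unconditioned prior, after at most $n$ observations the posterior of $\vartheta_k'$ is spherical Gaussian, with coordinate variance at least $2\delta^2/d'$. By Anderson's and Chebyshev's inequalities, every ball of radius $\delta$ has posterior mass at most
$$\mathbb P(\chi^2_{d'}\le d'/2)\le8/d'.$$
Conditioning the prior increases probabilities by a factor of at most $4/3$. Each of the first $n$ queries to system $k$ therefore satisfies $\|x'-\vartheta_k'\|\le\delta$ with probability at most $11/d'$.

Truncate the procedure just before call $n+1$ to system $k$. The relative entropy of $\mathbb P_0$ with respect to $\mathbb P_k$, for the locations and this truncated transcript, is at most
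$$\frac{Cn\epsilon^2}v\left(\frac1{d'}+\lambda\right)\le\frac{C\epsilon^2}{\delta^2}(1+\lambda d')\le\frac1{32}.$$
Pinsker's inequality and validity under $\mathbb P_k$ give
$$\mathbb P_0(N_k\le n,\ k\text{ is not selected})\le\alpha+1/8.$$
It follows that
$$\sum_k\mathbb P_0(N_k>n)\ge K(7/8-\alpha)-1\ge K/8.$$
Thus $\mathbb E_0N_G\ge K(n+1)/8$, and some choice of locations attains this bound. ∎

Fix a smooth function $\phi$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$. For a large absolute constant $C_1$, set
$$\delta=C_1\epsilon^{1/s},\qquad b(u)=3\epsilon u_1\phi(\|u\|/\delta).$$
Then $\|\nabla b\|\le C\epsilon$ and $\|\nabla^2b\|\le C\epsilon/\delta\le1/2$. The perturbed objective has Hessian between $I$ and $2I$. Since $2\epsilon\le\delta/4$, its minimizer is $-2\epsilon\mathbf e_1$.

To check Assumption 2, take $P(u)=3u/2$. The remainder vanishes within distance $\delta/4$ of the minimizer. Elsewhere it is at most $C\epsilon\le(\delta/4)^s$.

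Finally, $\delta\le1/8$ for $\epsilon\le c_s$, and $\epsilon/\delta\le1/C_1$. Lemma 5 with $\lambda=0$ gives $\mathbb EN_G\ge cKv\bar d\epsilon^{-2/s}$. The larger of the two gradient bounds is at least half their sum. ∎

## E Proof of Theorem 4

For (a), put $s=\log(1/\epsilon_t)$ in Theorem 1(c). Then $\epsilon_t^{-2/s}=e^2$ and $s^3(s+\ell)\le C\ell\epsilon_t^{-2}$. Sum over the stages as in Appendix C.

For (b), the hypotheses ensure that $\epsilon$ is small and $\bar d\ge2$. Set $\Lambda=\frac14\log(1/\epsilon)$ and $\delta=(\log B)/\Lambda\le1/8$. Define
$$b(u)=\frac{3\epsilon\sin(\Lambda u_1)}\Lambda\cdot\frac{\cos\big(\Lambda\sqrt{\|u'\|^2-\delta^2/4}\big)}{\cosh(\Lambda\delta/2)}.$$
On every real line with unit speed, $b$ is bounded by $3\epsilon/\Lambda$ and extends to an entire function of exponential type at most $2\Lambda$. Bernstein's inequality bounds its $j$th derivative along the line by $(3\epsilon/\Lambda)(2\Lambda)^j$. By Banach's theorem, the norm of a symmetric multilinear form on a Euclidean space is attained on the diagonal. Hence
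$$\|\nabla b\|\le6\epsilon,\qquad\|\nabla^2b\|\le12\epsilon\Lambda\le\tfrac12,\qquad\frac{\|\nabla^{j+1}b\|}{j!}\le6\epsilon e^{2\Lambda}\le1.$$
Taylor's theorem shows that $\frac34\|u\|^2+b(u)$ satisfies Assumption 2 for every $s$.

By symmetry, its minimizer has $u'=0$. Its first coordinate solves $u_1=-2\epsilon\cos(\Lambda u_1)$, so $-2\epsilon\le u_1<-\epsilon$. For $\|u'\|>\delta$, direct differentiation gives $\|\nabla b(u)\|\le C\epsilon e^{-\Lambda\delta/2}$.

Apply Lemma 5 with $\lambda=e^{-\Lambda\delta}=1/B$. Its condition holds for large $B$, because
$$(\epsilon/\delta)^2(1+d'/B)\le C/\log^2B.$$
The conclusion follows from $d'/\delta^2\ge cB/(\epsilon^2\log^2B)$. ∎

## F Proof of Theorem 5

Again take $x^*=0$. We use a large constant $B$, a large integer $M$ and a large even integer $m$, all fixed as $N\to\infty$. Implicit constants may depend on $s,\kappa,v,\tau,\eta$.

*First phase.* Run Algorithm 2 with $\epsilon=B/\sqrt N$ and $\alpha=\eta/2$. Since $\bar d\epsilon^{-2/s}=o(N)$, we can let $c_0\to0$ slowly enough that the cost is $(O(B^{-2})+o(1))N$. Call the output $z^{(0)}$.

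The function $u=(2\kappa)^{-1}\sum_{k=1}^Mp\circ\Phi^k$ is $2$-Lipschitz on $\mathbb B$. By Theorem 1(a), with probability at least $1-\eta/4$,
$$\|z^{(0)}\|\le r_0=o(N^{-1/(2s)}),\qquad|\operatorname{Re}u(z^{(0)})|\le B/\sqrt N.$$
We condition on any first-phase outcome in this event.

*Nearly efficient batches.* For $s<2$, use ordinary mini-batch means and call all samples central. For $s\ge2$, modify (5) in two ways.

First, take $m/2$ weights equal to $(1+\mathrm i)/m$ and $m/2$ equal to $(1-\mathrm i)/m$. Their first two power sums are $1$ and $0$, and their $j$th power sum is $O(m^{1-j})$. By Newton's identities, we can add $q$ complex weights that restore (4). After multiplication by $m^{2/3}$, the added weights have bounded power sums through order $q$. They are then roots of a monic polynomial with bounded coefficients. Each added weight is therefore $O(m^{-2/3})$, and
$$\sum_b|w_b|^2=O(m^{-1}),\qquad\sum_b\Big(\operatorname{Re}w_b-\frac1{m+q}\Big)^2=O(m^{-4/3}).\tag{11}$$

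Second, Lagrange interpolation at $q+1$ equally spaced nodes $t_l'$ spanning $[-m,m]$ gives
$$Q(\mathrm i)=Q(0)+\sum_la_l'Q(t_l'),\qquad\sum_l|a_l'|=O(1/m)\tag{12}$$
for polynomials of degree at most $q$. Each inner sum now uses $n$ *central* samples at $x$, and $\lceil n|a_l'|\rceil$ samples at $x+t_l'y$.

*Second phase.* Take $M$ steps of size $1/\kappa$ with these batches, choosing $n$ as large as the budget permits. Denote the iterates by $z^{(1)},\dots,z^{(M)}$ and their step noises by $\omega_1,\dots,\omega_M$. The total number $N'$ of central samples satisfies
$$N'/N=1-O(B^{-2}+m^{-1})-o(1).$$
Let $\widehat h_N$ average the estimates (3) at these $M$ iterates, using $\lceil N\log N\rceil$ evaluations at each node.

*Linearization.* For fixed $M$ and $m$, we have $\mathbb E\|\omega_j\|^2=O(\bar d/N)=o(N^{-1/s})$. By induction, every iterate is $o_P(N^{-1/(2s)})$. All extrapolation errors and evaluation errors are therefore $o_P(N^{-1/2})$. Lemma 3 applies to the new weights, so the biases in (9) are $o(N^{-1/2})$.

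Construct $U_k$ from $p$ as in Appendix B. For a step with conditional mean $\bar z$ and noise $\omega$, apply the decomposition (10) to $U_k(\bar z+\omega)-\langle\nabla U_k(0),\omega\rangle$. Its gradient in $\omega$ has norm at most $C\|\bar z+\omega\|$. Its conditional variance is thus at most
$$C\sum_i\Big[(\|\bar z\|^2+\mathbb E\|\omega\|^2)\beta_i^2v+(\beta_i^2v\bar d)^2\Big]=o_P(1/N),$$
because $\beta_i=O(1/N)$ and $\bar d=o(N)$. Moreover,
$$\langle\nabla U_k(0),\omega\rangle=\nabla h(x^*)^\top(I-A/\kappa)^k\operatorname{Re}\omega.$$
Telescoping for each iterate and summing the geometric series gives
$$\widehat h_N-h(x^*)=\frac{2\kappa}M\operatorname{Re}u(z^{(0)})+\frac\kappa M\sum_{j=1}^M\nabla h(x^*)^\top A^{-1}\big[I-(I-A/\kappa)^{M-j+1}\big]\operatorname{Re}\omega_j+o_P(N^{-1/2}).$$

The first term is $O(B/(M\sqrt N))$. The terms containing powers of $I-A/\kappa$ have total variance $O(1/(MN))$. By (11) and (12), $-\kappa\operatorname{Re}\omega_j$ is the mean central noise in step $j$, plus a conditionally centered vector whose covariance has norm $O(m^{-1/3}M/N)$. These extra vectors contribute variance $O(m^{-1/3}/N)$.

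What remains is
$$-\frac1{N'}\sum_{\text{central samples}}\nabla h(x^*)^\top A^{-1}\big(G(x,\xi)-\nabla f(x)\big).$$
Its summands are uniformly sub-Gaussian martingale differences. Their conditional variances converge in probability to $V_\infty$, since all $M$ central query points converge to $x^*$. By the martingale CLT, this term multiplied by $\sqrt{N'}$ converges to $\mathcal N(0,V_\infty)$.

Finally, $V_\infty\le v$. Choose $B$, and then $M$ and $m$, large enough. For all large $N$, the other terms and the replacement of $\sqrt{N'}$ by $\sqrt N$ change the normalized error by more than $\eta/4$ with probability at most $\eta/4$. Adding the first-phase failure probability proves the theorem. ∎
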